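# Trading Smoothness for Depth in Generalized Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized tensor networks replace the product in a tensor decomposition by an associative and commutative operator $\xi$. For the product and the rectifier, some recurrent networks are known to require exponentially wide shallow equivalents. We ask whether another choice of $\xi$ can remove this advantage, and find that the answer depends on smoothness. For every finite $k$ we construct an operator of class $C^k$, obtained from multiplication by an arbitrarily small change of coordinate, for which almost every RNN with $p$ weights has exactly the same grid tensor as a shallow network of width $O(kp\log(kp))$. Shallow networks of this width also realize every multiplicative, rectifier and softplus RNN with $p$ weights. We prove that the dependence on $k$ and on the hidden state size is optimal up to the logarithm, and that every universal $C^\infty$ operator retains exponential depth efficiency.

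## 1 Introduction

A recurrent network is called *depth efficient* if every equivalent shallow network is exponentially larger. Tensor decompositions make this notion precise: one evaluates both networks on all sequences of $T$ templates chosen among $M$, and compares the resulting *grid tensors*. Almost every multiplicative RNN is depth efficient (Khrulkov et al., 2018). Khrulkov et al. (2019) defined both architectures for an arbitrary associative and commutative operator $\xi$. For the rectifier they showed that some RNNs are depth efficient, while those in a certain open set are not. They also tried three more operators experimentally, noting that each needs its own analysis.

We treat the operator as a variable and ask: *can a well chosen operator do the work of depth?* Counting parameters gives no answer. For any $C^1$ operator, almost every tensor needs shallow width at least $M^T/(MT+1)$. The tensors of small RNNs, however, form a set of small dimension, and narrow shallow networks might contain it.

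We show that this does happen at every finite order of smoothness. One $C^k$ operator serves all sequence lengths and ranks at once, and the required width is nearly linear in $k$ times the number of weights of the RNN. Conversely, for every $C^k$ operator the required width is at least linear in $k$ until it becomes exponential in $T$. The construction rests on a geometric fact: the image of a $p$-dimensional cube under a smooth map into $\mathbb R^N$ lies in the sum of $O(kp\log(kp))$ copies of one $C^k$ curve, however large $N$ is.

## 2 Related work

Depth efficiency of almost all networks was proved for convolutional arithmetic circuits by Cohen et al. (2016), and for networks based on the Tensor Train (TT) decomposition (Oseledets, 2011) by Khrulkov et al. (2018). Cohen & Shashua (2016) introduced generalized decompositions and grid tensors. They found that rectifier convolutional networks lose depth efficiency on a set of positive measure. The work closest to ours is Khrulkov et al. (2019), which proves the recurrent analogue of this fact, together with a width lower bound of $\frac{2}{MT}\min(M,R)^{T/2}$ for a particular rectifier RNN of rank $R$. Stacked recurrent layers are studied by Levine et al. (2017) and Lizaire et al. (2026). We know of no earlier universal $C^1$ operator for which depth efficiency fails almost everywhere, and of no earlier width bound in terms of the smoothness of the operator.

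Specially designed activations are familiar in approximation theory. Maiorov & Pinkus (1999) stored a countable dense set of functions in one analytic activation, so that networks of fixed size approximate every continuous function. Explicit constructions with this property followed (Yarotsky, 2021; Fan et al., 2026). We borrow the idea of storing countably many objects in one function. Our problem is different, since a continuum of tensors must be realized exactly, and our lower bound shows that analytic operators cannot do this efficiently. The geometric fact above is related to the superposition theorem of Kolmogorov (1957) and its variant in Schmidt-Hieber (2021), whose outer functions are only continuous or Hölder.

Several of our tools come from other areas. Splitting polynomial evaluation into small tables by Chinese remaindering is due to Kedlaya & Umans (2011). Cutting an argument into digit blocks of doubling length comes from multiple-precision arithmetic (Brent, 1976). Our curve is built in the spirit of Whitney (1935). The lower bound combines a count of partial derivatives, as in Nisan & Wigderson (1997), with the semialgebraic approach to Sard's theorem of Yomdin (1983).

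## 3 Generalized tensor networks

### 3.1 Architectures and grid tensors

We use the definitions of Khrulkov et al. (2019). An *operator* is an associative and commutative map $\xi:\mathbb R^2\to\mathbb R$ with a *unit* $u\in\mathbb R$, meaning that $\xi(x,y,u)=\xi(x,y)$. The five examples in that paper are
$$xy,\qquad \max(x,y,0),\qquad \ln(e^x+e^y),\qquad x+y,\qquad \sqrt{x^2+y^2},\tag{1}$$
where the third (softplus) has the formal unit $-\infty$.

Let $M,T\ge2$ and $N=M^T$. We identify tensors of order $T$ and mode size $M$ with vectors in $\mathbb R^N$. As usual, the feature matrix of the templates is assumed invertible. We absorb it into the weights, which preserves sets of measure zero.

**Generalized shallow network.** The grid tensor of a network of width $W$ is
$$\Gamma_{i_1\dots i_T}=\sum_{r=1}^W\lambda_r\,\xi\big(v^{(1)}_{r,i_1},\dots,v^{(T)}_{r,i_T}\big).\tag{2}$$
We write $\operatorname{rank}_\xi\Gamma$ for the least possible $W$. Each term has $MT+1$ parameters.

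**Generalized RNN.** Starting from $h^{(0)}=u$, the network computes
$$h^{(t)}_n=\sum_{l=1}^{L}\sum_{m=1}^{R_{t-1}}G^{(t)}_{lmn}\,\xi\big(C^{(t)}_{l,i_t},h^{(t-1)}_m\big),\qquad \Gamma_{i_1\dots i_T}=h^{(T)}.\tag{3}$$
Here $R_0=R_T=1$, and the numbers $R_t$ are the *ranks*. The numbers $M,T,L,R_t$ form the *shape* of the network. If all ranks are at most $R$, there are $p\le TL(M+R^2)$ weights.

An architecture is *universal* if it realizes every tensor when its size is unrestricted. For $\xi(x,y)=xy$, equations (2) and (3) give the canonical and TT decompositions, which are universal.

### 3.2 Parametric families

A set of tensors is a *$p$-parameter family*, where $p\ge1$, if it is covered by the images of countably many $C^\infty$ maps defined on open subsets of $\mathbb R^p$. This notion also covers the usual nonsmooth networks.

**Proposition 3.1.** *The following are $p$-parameter families.*

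1. *The grid tensors of a fixed computation graph with $p$ real weights, whose gates are maxima, square roots, or $C^\infty$ functions on open domains.*
2. *The tensors in $\mathbb R^N$ whose entries generate a field of transcendence degree at most $p$ over $\mathbb Q$.*

The first item includes RNNs with any operator from (1), as well as LSTMs and softmax attention networks. Proofs omitted from the main text are in Appendix A.

## 4 Main results

### 4.1 Collapse of depth efficiency

For integers $k,p\ge1$ put
$$S(k,p)=20kp\,\lceil\log_2(16kp)\rceil .$$

**Theorem 4.1 (Collapse).** *Fix an integer $k\ge1$, a number $\varepsilon\in(0,1)$, and a countable collection of parametric families, with arbitrary values of $M,T,p$. There is a $C^k$ diffeomorphism $\sigma$ of $\mathbb R$, equal to the identity outside $(2,3)$ and satisfying $\|\sigma-\mathrm{id}\|_{C^k}\le\varepsilon$, such that the operator*
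$$\xi(x,y)=\sigma\big(\sigma^{-1}(x)\,\sigma^{-1}(y)\big)$$
*has the following properties.*

1. *Every multiplicative shallow network or RNN has the same grid tensor as a $\xi$-network of the same type and size. In particular, both $\xi$-architectures are universal.*
2. *Every tensor $\Gamma$ in a $p$-parameter family of the collection satisfies $\operatorname{rank}_\xi\Gamma\le S(k,p)+2$.*
3. *For every shape with $p$ weights, the grid tensor $\Gamma$ of almost every $\xi$-RNN of that shape satisfies $\operatorname{rank}_\xi\Gamma\le S(k,p)+2$.*

Thus a small change of the product turns "almost every RNN is depth efficient" into "almost no RNN is depth efficient". There are only countably many shapes, so item 2 can be made to cover all RNNs with operators from (1), with no exceptional weights. If such an RNN shares its weights across time, the bound on the shallow width does not depend on $T$.

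The proof uses two lemmas. Write $\epsilon_n=2^{-2^n}$, and let $\|\cdot\|$ be the maximum norm. Call a set $\mathcal D\subset\mathbb R^N$ *$k$-thin* if
$$\mathcal D=\Big\{\sum_{n\ge0}d_n:\ d_n\in D_n\Big\},$$
where the $D_n\subset\mathbb Q^N$ are nonempty finite sets and, for some constant $A\ge1$,
$$|D_n|\le A\,\epsilon_n^{-3/(8k)},\qquad \max_{d\in D_n}\|d\|\le A\,\epsilon_n .\tag{4}$$

**Lemma 4.1.** *Let $f$ be a $C^\infty$ map from a neighborhood of $[0,1]^p$ to $\mathbb R^N$. There is a $k$-thin set $\mathcal D$ such that every point of $f([0,1)^p)$ is a sum of $S(k,p)+1$ points of $\mathcal D$.*

This is the main step. The dimension $N$ affects the constant $A$ but not the number of summands. The next lemma passes a curve through a thin set. Call a function of one variable *piecewise rational* if there is a compact null set such that, near every point outside it, the function coincides with a polynomial with rational coefficients.

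**Lemma 4.2.** *Every $k$-thin set is contained in $\gamma([0,1])$ for some $C^k$ curve $\gamma:\mathbb R\to\mathbb R^N$ that vanishes outside $[0,1]$ and has piecewise rational coordinates.*

**Proof of Theorem 4.1.** Add to the collection all the families of Proposition 3.1(2). An open set is a countable union of half-open cubes whose closures lie in it. Hence there is a sequence of maps $f_1,f_2,\dots$ as in Lemma 4.1, where $f_\nu$ has $p_\nu$ variables, such that each $p$-parameter family of the collection is covered by sets $f_\nu([0,1)^{p_\nu})$ with $p_\nu=p$. Let $\gamma_\nu$ be the curve that the two lemmas give for $f_\nu$.

*Construction of $\sigma$.* Fix $\nu$, and let $M,T,N$ be the corresponding sizes. Number the entries of a tensor by $n=\sum_t(i_t-1)M^{t-1}$. Choose positive rationals $\alpha,\tau$ and a rational $\rho>1$ such that the intervals
$$\rho^n[\alpha,\alpha+\tau],\qquad 0\le n<N,$$
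are disjoint and lie in $(2+2^{-\nu-1},2+2^{-\nu})$. Let $\psi_\nu$ vanish outside these intervals, and on them put
$$\psi_\nu\big(\rho^n(\alpha+\tau s)\big)=\delta\,\gamma_\nu(s)_n,\qquad 0\le s\le1 .$$
Choose the rational $\delta>0$ so small that $\|\psi_\nu\|_{C^k}\le2^{-\nu}\varepsilon$.

Set $\sigma=\mathrm{id}+\sum_\nu\psi_\nu$. Since $\sigma'\ge1-\varepsilon$, this is a $C^k$ diffeomorphism. It is piecewise rational, because each $\psi_\nu$ is and their supports accumulate only at $2$. The map $\xi$ is a $C^k$ operator with unit $1$. Moreover,
$$\xi\big(\sigma(z_1),\dots,\sigma(z_T)\big)=\sigma(z_1\cdots z_T).$$
So applying $\sigma$ entrywise to an ordinary rank one tensor gives a tensor of $\xi$-rank at most one.

*Item 1.* We have $\xi(x,y)=xy$ on $[-1,1]^2$. In a multiplicative network, rescale the weights so that all arguments of all products lie in $[-1,1]$. The scale of the output can then be restored in the coefficients $\lambda_r$ or in the last core $G^{(T)}$.

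*Item 2.* Let $\Gamma\in f_\nu([0,1)^p)$ and $S=S(k,p)$. Then $\Gamma=\sum_{r=0}^S\gamma_\nu(s_r)$ for some $s_r\in[0,1]$. The tensor $\mathcal X$ with entries $\mathcal X_n=\rho^n$ has ordinary rank one. For $z_r=\alpha+\tau s_r$ we have
$$\sigma(z_r\mathcal X)=z_r\mathcal X+\delta\,\gamma_\nu(s_r),\qquad \sigma(\rho^{-N}\mathcal X)=\rho^{-N}\mathcal X .$$
Therefore
$$\Gamma=\frac1\delta\sum_{r=0}^S\sigma(z_r\mathcal X)-\frac{\rho^N}{\delta}\Big(\sum_{r=0}^Sz_r\Big)\sigma(\rho^{-N}\mathcal X),\tag{5}$$
which is a shallow network of width $S+2$.

*Item 3.* Let $K\subset[2,3]$ be a compact null set outside which $\sigma$ is locally a polynomial over $\mathbb Q$. These polynomials are nonconstant. So for $z\notin K$, each of $z$ and $\sigma(z)$ is algebraic over the field generated by the other.

Call a pair $(x,y)$ *regular* if none of $\sigma^{-1}(x)$, $\sigma^{-1}(y)$ and their product lies in $K\cup\{0\}$. For a regular pair, $\xi(x,y)$ is nonzero and algebraic over $\mathbb Q(x,y)$. The set $K'=\sigma(K)\cup\{0\}$ is null. If $y\notin K'$, then $(x,y)$ is regular for almost every $x$.

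Draw the weights as independent standard Gaussians and fix an input. We show by induction that, almost surely, all pairs in (3) are regular and all hidden coordinates avoid $K'$. Initially $h^{(0)}=1\notin K'$. Suppose the coordinates of $h^{(t-1)}$ avoid $K'$. Since $C^{(t)}$ is independent of them, all pairs at step $t$ are almost surely regular. Given these pairs, $h^{(t)}_n$ is a nonzero linear form in the independent core $G^{(t)}$, so it avoids $K'$ almost surely.

There are finitely many inputs. Hence, almost surely, all entries of $\Gamma$ are algebraic over the field generated by the $p$ weights. Then $\Gamma$ lies in one of the $p$-parameter families added at the start, and item 2 applies. ∎

Formula (5) is also an ordinary network with one hidden layer, one-hot inputs and the increasing activation $z\mapsto\sigma(e^z)$. So item 2 holds for such networks too.

### 4.2 Expressivity

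We now show that the factor $k$ cannot be avoided. In this subsection $b,j\ge1$ are integers and
$$R=M^b,\qquad T=2bj,\qquad E=\Big(\frac{R^2}{17bM}\Big)^{j}=\frac{M^T}{(17bM)^{T/(2b)}} .$$
For every $\delta>0$, a sufficiently large constant $b$ gives $E\ge M^{(1-\delta)T}$.

**Theorem 4.2 (Expressivity I).** *Let $\xi$ be any operator of class $C^k$, where $1\le k\le\infty$. There is a tensor $\Gamma$ with*
$$\operatorname{rank}_\xi\Gamma\ge\min\Big(\frac{kR^2}{2MT^2},\,E\Big)$$
*that is realized with ranks at most $R$ both by a multiplicative RNN with $L=M$ and by a rectifier RNN with $L=2M+1$.*

These RNNs have at most $4MTR^2$ weights. Fix either of the two classes of RNNs. Let $W_k$ be the least width such that, for some $C^k$ operator, shallow networks of that width realize the whole class. Theorems 4.1 and 4.2 give the following.

**Corollary 4.1.** *For every finite $k\geq 1$,*
$$\min\Big(\frac{kR^2}{2MT^2},\,E\Big)\le W_k\le 80\,kR^2MT\,\lceil\log_2(64\,kR^2MT)\rceil+2 .$$

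So until it becomes exponential in $T$, the optimal width is $kR^2$, up to a logarithm and factors polynomial in $M$ and $T$. Our last theorem shows that item 3 of Theorem 4.1 also has no analogue for $k=\infty$.

**Theorem 4.3 (Expressivity II).** *Let $\xi$ be a $C^\infty$ operator whose shallow networks are universal. There is a nonempty open set of $\xi$-RNNs, with ranks at most $R+1$ and $L=M+1$, almost all of which satisfy $\operatorname{rank}_\xi\Gamma\ge E$.*

The usual matricization argument is unavailable, since for general $\xi$ a single term of (2) can have matricizations of full rank. We use derivatives with respect to the weights instead. Let $O_j(f,\theta)$ be the span of $f(\theta)$ and all partial derivatives of $f$ at $\theta$ of order at most $j$. Both theorems follow from the next lemma.

**Lemma 4.3.** *Let $U\subset\mathbb R^p$ be open, let $f:U\to\mathbb R^N$ be $C^\infty$, and let $j\ge1$ and $0\le c<p$ be integers. Assume that $\dim O_{j-1}(f,\theta)$ is constant on $U$. Assume also that, for every $\theta\in U$ and every subspace $V\subset\mathbb R^p$ of codimension $c$, the vectors*
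$$D^jf(\theta)[e_1,\dots,e_j],\qquad e_1,\dots,e_j\in V,$$
*span a space of dimension at least $\Delta$ modulo $O_{j-1}(f,\theta)$. Let $\Phi:\mathbb R^P\to\mathbb R^N$ be $C^k$, with $1\le k<\infty$. If*
$$W<\min\Big(\frac{k(c+1)}{jP},\ \Delta\Big/\binom{P+j}{j}\Big),$$
*then for almost every $\theta\in U$, the vector $f(\theta)$ is not a sum of $W$ values of $\Phi$.*

If the parameters of the $W$ summands depended smoothly on $\theta$, and $\Phi$ were smooth, counting derivatives would give the second bound directly. The first bound is a range in which no irregular choice of these parameters can defeat the count.

## 5 Conclusion

We have shown that an operator of any finite smoothness can substitute for recurrence, at a cost in width that is nearly linear in its number of derivatives, and that no $C^\infty$ operator can. In particular, associativity, universality and finitely many derivatives do not suffice to prove depth efficiency on a set of positive measure.

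The construction uses very large output weights and exact real numbers, so it is a statement about expressive power and gives no practical compression method. We have not determined whether the exceptional null set in Theorem 4.1(3) can be made empty. The logarithm and the powers of $M$ and $T$ in Corollary 4.1 also remain to be settled.

## A Proofs

**Proof of Proposition 3.1.** For item 1, fix weights $\theta_0$. For each of the $N$ inputs, replace every maximum by an argument that attains it at $\theta_0$. Replace every square root whose argument vanishes at $\theta_0$ by the constant $0$. The resulting map is $C^\infty$ on its natural open domain, where the remaining square roots are required to have positive arguments. This domain contains $\theta_0$, and the value at $\theta_0$ is unchanged. Only finitely many maps arise in this way.

For item 2, let $t_0\in\mathbb R^d$, with $d\le p$, be a transcendence basis of the field generated by the entries $\Gamma_n$. Each $\Gamma_n$ is a simple root of $P_n(t_0,\cdot)$ for some $P_n\in\mathbb Q[t,y]$. By the implicit function theorem,
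$$\{(t,y_0,\dots,y_{N-1}):\ P_n(t,y_n)=0\text{ and }\partial_yP_n(t,y_n)\ne0\text{ for all }n\}$$
is a smooth manifold of dimension $d$. Its projection to $\mathbb R^N$ contains $\Gamma$. There are countably many tuples $(P_n)$, and each manifold has a countable atlas. Adding $p-d$ dummy variables finishes the proof. ∎

**Proof of Lemma 4.1.** Put $h=\lceil\log_2(16kp)\rceil$ and $S=20kph$. Implied constants may depend on $f,N,k,p$, but not on $n$ or on $\theta\in[0,1)^p$. Let $\theta^{(n)}=\epsilon_n\lfloor\theta/\epsilon_n\rfloor$, coordinatewise. Since $\epsilon_{i+1}=\epsilon_i^2$, the increments satisfy
$$x_i:=\theta^{(i+1)}-\theta^{(i)}=\epsilon_i^2a_i,\qquad a_i\in\mathbb Z^p,\qquad \|x_i\|<\epsilon_i .$$

*Step 1: approximants with small denominators.* Let $n\ge h$. Take the Taylor polynomial of $f$ of degree $2^h-1$ at $\theta^{(n-h)}$, and evaluate it at
$$\theta^{(n)}=\theta^{(n-h)}+x_{n-h}+\dots+x_{n-1}.$$
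Since $\epsilon_{n-h}^{2^h}=\epsilon_n$ and $\|\theta-\theta^{(n)}\|<\epsilon_n$, the value is $f(\theta)+O(\epsilon_n)$. Expand it in the $hp$ coordinates of $x_{n-h},\dots,x_{n-1}$. There are $O(1)$ monomials. Their coefficients are vectors of norm $O(1)$ determined by $\theta^{(n-h)}$.

Assign to each monomial the number $\omega$ obtained by substituting $\epsilon_i$ for every coordinate of $x_i$. The monomial has absolute value at most $\omega\le1$. It also equals $\omega^2$ times the same monomial in the $a_i$. Delete all monomials with $\omega<\epsilon_n$, and round the remaining coefficients down to $\epsilon_n\mathbb Z^N$. Call the result $g_n(\theta)$. Each of these changes is $O(\epsilon_n)$, so
$$g_n(\theta)=f(\theta)+O(\epsilon_n).\tag{6}$$
For a surviving monomial, $\omega$ is a power of two with $\omega\ge\epsilon_n$, and so $\omega^2\in\epsilon_n^2\mathbb Z$. Hence $\epsilon_n^{-3}g_n(\theta)$ is a polynomial in $a_{n-h},\dots,a_{n-1}$ with coefficients in $\mathbb Z^N$. These coefficients depend only on $n$ and $\theta^{(n-h)}$.

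*Step 2: splitting an increment.* Put
$$Z=\epsilon_n^{-6}\big(g_{n+1}(\theta)-g_n(\theta)\big).$$
By (6), $\|Z\|=O(\epsilon_n^{-5})$. The point $\theta^{(n+1-h)}$ determines both $\theta^{(n-h)}$ and $a_{n-h}$. So $Z$ is a polynomial in the $hp$ coordinates of $a_{n+1-h},\dots,a_n$, with coefficients in $\mathbb Z^N$ that depend only on $n$ and $\theta^{(n+1-h)}$.

By Bertrand's postulate there are primes
$$q_r\in\big(2^{r-1}\epsilon_n^{-5/S},\ 2^r\epsilon_n^{-5/S}\big],\qquad r=1,\dots,S.$$
We choose them independently of $\theta$. They are distinct, and their product $q$ satisfies $\epsilon_n^{-5}\le q=O(\epsilon_n^{-5})$. Let $z_r\in\{0,\dots,q_r-1\}^N$ be the solution of
$$(q/q_r)\,z_r\equiv Z\pmod{q_r}.$$
By the Chinese remainder theorem, the vector
$$z_0=\frac Zq-\sum_{r=1}^S\frac{z_r}{q_r}$$
has integer entries. Also $\|z_0\|=O(1)$. With $q_0=1$ we obtain
$$g_{n+1}(\theta)-g_n(\theta)=\sum_{r=0}^Sd_{n,r}(\theta),\qquad d_{n,r}(\theta)=\epsilon_n^6\,q\,\frac{z_r}{q_r}.$$
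Each $d_{n,r}(\theta)$ is a rational vector of norm $O(\epsilon_n)$.

*Step 3: counting values.* Fix $n$ and let $\theta$ vary. The vector $z_0$ is a bounded integer vector, so it takes $O(1)$ values. For $r\ge1$, the vector $z_r$ is determined by $\theta^{(n+1-h)}$ and the residues of $hp$ integers modulo $q_r$. The number of its values is therefore at most
$$\epsilon_{n+1-h}^{-p}\,q_r^{hp}=O\big(\epsilon_n^{-2p/2^h-5hp/S}\big)=O\big(\epsilon_n^{-1/(8k)-1/(4k)}\big).$$

For $n\ge h$, let $D_n$ be the set of all vectors $d_{n,r}(\theta)$. Let $D_{h-1}$ consist of $0$ and the finitely many values of $g_h$. Let $D_n=\{0\}$ for $n<h-1$. Then (4) holds for some $A$. Finally, (6) gives
$$f(\theta)=g_h(\theta)+\sum_{r=0}^S\ \sum_{n\ge h}d_{n,r}(\theta).$$
Attaching $g_h(\theta)$ to the term $r=0$ expresses $f(\theta)$ as a sum of $S+1$ points of $\mathcal D$. ∎

**Proof of Lemma 4.2.** By Hermite interpolation there is a $C^k$ function $\beta$ that vanishes outside $[0,1]$, equals $1$ on $[1/3,2/3]$, and is a polynomial over $\mathbb Q$ on each of the other two thirds.

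We define nested intervals, starting with $[0,1]$ as the only *plateau* of level $-1$. Divide each plateau of level $n-1$ into $|D_n|$ equal *cells*, labeled by the elements of $D_n$. The closed middle thirds of these cells are the plateaus of level $n$. Since $\epsilon_0\cdots\epsilon_n\ge\epsilon_n^2$, a cell of level $n$ has length
$$\ell_n=\frac{3^{-n}}{|D_0|\cdots|D_n|}\ge(3A)^{-n-1}\epsilon_n^{3/(4k)} .$$

On a cell $[a,a+\ell_n]$ with label $d$, put $\gamma^{(n)}(s)=\beta((s-a)/\ell_n)\,d$. Outside the cells of level $n$, put $\gamma^{(n)}=0$. Then $\gamma^{(n)}$ is $C^k$, and
$$\|\gamma^{(n)}\|_{C^k}=O(\epsilon_n\ell_n^{-k})=O\big((3A)^{k(n+1)}\epsilon_n^{1/4}\big).$$
These norms are summable, so $\gamma=\sum_n\gamma^{(n)}$ is $C^k$. A sequence of labels $(d_n)$ selects a nested sequence of plateaus, and at their common point $\gamma$ equals $\sum_nd_n$.

Let $K$ consist of all endpoints of cells and plateaus, together with all points lying in plateaus of every level. The plateaus of level $n$ have total length $3^{-n-1}$, so $K$ is null. A point outside $K$ has a neighborhood that misses the plateaus of some level $n$, and also the finitely many endpoints of levels at most $n$. This neighborhood misses $K$, so $K$ is compact. On the neighborhood, $\gamma=\gamma^{(0)}+\dots+\gamma^{(n)}$ is a polynomial with rational coefficients. ∎

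The next proof uses two standard facts of real algebraic geometry.

- **Semialgebraic choice** (van den Dries, 1998, Chapter 6). A semialgebraic subset of $\mathbb R^a\times\mathbb R^{a'}$ contains the graph of a semialgebraic map defined on its projection to $\mathbb R^a$.
- **The Yomdin–Gromov lemma** (Gromov, 1987; Pila & Wilkie, 2006, Section 5). Fix $j$ and a semialgebraic family of sets of dimension at most $p$, all lying in one bounded box. There is a constant $A$ such that every member of the family is the union of the images of at most $A$ maps of class $C^j$ on $(0,1)^p$, each with $C^j$ norm at most $A$.

**Proof of Lemma 4.3.** Suppose the conclusion fails. Then there are closed cubes $Q\subset U$ and $Q'\subset\mathbb R^P$ such that the compact set
$$\Big\{\theta\in Q:\ f(\theta)=\sum_{r=1}^W\Phi(v_r)\text{ for some }v_1,\dots,v_W\in Q'\Big\}$$
has positive measure. Fix $\tau>0$ with
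$$j(WP+\tau p)<k(c+1).\tag{7}$$
We let $\eta\to0$. All implied constants are independent of $\eta$.

*Step 1: passing to polynomials.* Cut $Q'$ into $O(\eta^{-P})$ cubes of side at most $\eta$. On each of them, $\Phi$ is uniformly within $O(\eta^k)$ of a polynomial of degree at most $k-1$. Cut $Q$ into $O(\eta^{-\tau p})$ cubes of side at most $\eta^\tau$. On each of them, $f$ is within $O(\eta^k)$, in the $C^j$ norm, of a polynomial of degree at most $j+\lceil k/\tau\rceil$.

By the pigeonhole principle, we can choose small cubes $Q_0\subset Q$ and $Q_1,\dots,Q_W\subset Q'$, with corresponding polynomials $\tilde f,\Phi_1,\dots,\Phi_W$, and a positive $\delta=O(\eta^k)$, such that
$$X=\Big\{\theta\in Q_0:\ \Big\|\tilde f(\theta)-\sum_r\Phi_r(v_r)\Big\|\le\delta\text{ for some }v_r\in Q_r\Big\}$$
has measure $\mu=\Omega(\eta^{WP+\tau p})$.

*Step 2: a good chart.* Regard the cubes, the coefficients of the polynomials and $\delta$ as parameters. The sets $X$ then belong to one semialgebraic family, independent of $\eta$. Choose the $v_r$ semialgebraically as functions of $\theta\in X$ and these parameters, and put
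$$z=\delta^{-1}\Big(\tilde f(\theta)-\sum_r\Phi_r(v_r)\Big)\in[-1,1]^N .$$
The graphs of the maps $\theta\mapsto(v_1,\dots,v_W,z)$ form a semialgebraic family of sets of dimension at most $p$ in a fixed box. By the Yomdin–Gromov lemma, each graph is covered by $O(1)$ charts
$$y\mapsto\big(\theta(y),v_1(y),\dots,v_W(y),z(y)\big)$$
of $C^j$ norm $O(1)$. Their first components cover $X$. By the area formula, some chart has a point $y_0$ with $|\det D\theta(y_0)|=\Omega(\mu)$.

The singular values $s_1\ge\dots\ge s_p$ of $D\theta(y_0)$ are $O(1)$, so $s_{p-c}^{\,c+1}=\Omega(\mu)$. Let $V$ be the span of the first $p-c$ left singular vectors. There is a linear map $J:V\to\mathbb R^p$ such that
$$D\theta(y_0)Je=e\quad(e\in V),\qquad \|J\|=O\big(\mu^{-1/(c+1)}\big).$$

*Step 3: differentiation.* Along this chart,
$$f(\theta(y))=\sum_r\Phi_r(v_r(y))+\Big[\delta z(y)+(f-\tilde f)(\theta(y))\Big],\tag{8}$$
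and the bracket has $C^j$ norm $O(\eta^k)$. Put
$$\theta_0=\theta(y_0),\qquad H=\sum_rO_j\big(\Phi_r,v_r(y_0)\big).$$
A map of $P$ variables has $\binom{P+j}{j}$ partial derivatives of order at most $j$. So $\dim H\le W\binom{P+j}{j}<\Delta$.

Take unit vectors $e_1,\dots,e_j\in V$ and differentiate (8) at $y_0$ in the directions $Je_1,\dots,Je_j$. By the chain rule, the left side gives $D^jf(\theta_0)[e_1,\dots,e_j]$ plus an element of $O_{j-1}(f,\theta_0)$. The sum on the right gives an element of $H$. The bracket gives a vector of norm $O(\eta^k\mu^{-j/(c+1)})$, which tends to zero by (7).

Let $\Pi_\theta$ be the orthogonal projection onto $O_{j-1}(f,\theta)^\perp$. It is continuous in $\theta$, because the dimension is constant. We have shown that, uniformly over unit vectors $e_i\in V$,
$$\operatorname{dist}\big(\Pi_{\theta_0}D^jf(\theta_0)[e_1,\dots,e_j],\ \Pi_{\theta_0}H\big)\to0 .$$
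The cube $Q$ and the Grassmannians are compact. So along a subsequence, $\theta_0\to\theta_*$, $V\to V_*$ and $\Pi_{\theta_0}H\to H_*$, where $V_*$ has codimension $c$ and $\dim H_*<\Delta$. All vectors $\Pi_{\theta_*}D^jf(\theta_*)[e_1,\dots,e_j]$ with $e_i\in V_*$ then lie in $H_*$. This contradicts the assumption on $f$. ∎

**Proof of Theorem 4.2.** It suffices to treat finite $k$, since for $k=\infty$ we may take $k$ arbitrarily large. Divide the $T$ modes into $j$ consecutive blocks of length $2b$. Put $B=M^{2b}=R^2$, and consider
$$f(\theta_1,\dots,\theta_j)=\theta_1\otimes\dots\otimes\theta_j,\qquad \theta_i\in(0,\infty)^B.\tag{9}$$

*Realization by RNNs.* Write $[\,\cdot\,]$ for the indicator of a condition. The tensor (9) is computed by a recurrence
$$y^{(0)}=1,\qquad y^{(t)}_n=\sum_{l,m}G^{(t)}_{lmn}\,[i_t=l]\,y^{(t-1)}_m,\tag{10}$$
as follows. After $s\le b$ symbols of a block, the state is the indicator vector of those symbols. After $s>b$ symbols, it lists the entries of the block's vector for the $M^{2b-s}$ possible completions. In both cases the state is multiplied by the product of the values of the earlier blocks. The ranks are at most $R$, and the cores are nonnegative and affine in $\theta$. Equation (10) is a multiplicative RNN with $L=M$.

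Now let $\zeta(x,y)=\max(x,y,0)$, and let $A$ bound all the states in (10) for the given $\theta$. For $0\le y\le A$,
$$[i=l]\,y=\zeta\big(A[i\ne l],y\big)-\zeta\big(A+A[i\ne l],y\big)+\zeta(A,y).$$
At the first step we use $[i=l]=\zeta([i=l],0)$ instead. This gives a rectifier RNN with the same ranks and $L=2M+1$.

*Lower bound.* The space $O_{j-1}(f,\theta)$ is spanned by the products in which, for at least one $i$, the $i$-th factor is $\theta_i$. It is thus the orthogonal complement of $\theta_1^\perp\otimes\dots\otimes\theta_j^\perp$, and its dimension is constant.

Let $c=\lfloor B/2\rfloor-1$, and let $V\subset\mathbb R^{jB}$ have codimension $c$. Let $V_i$ consist of the vectors of $V$ that are supported in block $i$ and orthogonal to $\theta_i$. Then $\dim V_i\ge B-1-c\ge B/2$. For $e_i\in V_i$,
$$D^jf(\theta)[e_1,\dots,e_j]=e_1\otimes\dots\otimes e_j .$$
So Lemma 4.3 applies with $\Delta=(B/2)^j$. Take for $\Phi$ one term of (2), which is a $C^k$ map of $P=MT+1$ variables.

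Since $c+1\ge B/3$, $j\le T/2$ and $P\le\frac54MT$, we have
$$\frac{k(c+1)}{jP}\ge\frac{kR^2}{2MT^2}.$$
Also $P+j\le3bMj$, so $\binom{P+j}{j}\le(3ebM)^j$. As $6e<17$,
$$(B/2)^j\Big/\binom{P+j}{j}\ge E.\tag{11}$$
Hence almost every tensor (9) satisfies the stated bound. ∎

**Proof of Theorem 4.3.** If $\partial_1\partial_2\xi$ vanished identically, every tensor (2) would be a function of $i_1$ plus a function of $(i_2,\dots,i_T)$, contrary to universality. So the open set where $\partial_1\partial_2\xi\ne0$ is nonempty, and $\xi$ cannot vanish identically on it. Choose a point $(\alpha,\beta)$ with
$$\kappa=\partial_1\partial_2\xi(\alpha,\beta)\ne0,\qquad \xi(\alpha,\beta)\ne0 .$$
For $\tau\ne0$ define
$$\pi_\tau(x,y)=\frac{\xi(\alpha+\tau x,\beta+\tau y)-\xi(\alpha+\tau x,\beta)-\xi(\alpha,\beta+\tau y)+\xi(\alpha,\beta)}{\kappa\tau^2}.$$
This equals
$$\frac{xy}{\kappa}\int_0^1\!\!\int_0^1\partial_1\partial_2\xi(\alpha+s\tau x,\ \beta+s'\tau y)\,ds\,ds'.$$
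So it extends to a $C^\infty$ function of $(\tau,x,y)$ with $\pi_0(x,y)=xy$.

In the steps $t\ge2$ of (10), replace $[i_t=l]\,y^{(t-1)}_m$ by $\pi_\tau([i_t=l],y^{(t-1)}_m)$. The output tensor $f_\tau(\theta)$ is $C^\infty$ in $(\tau,\theta)$, and $f_0$ is the map (9). Fix a point $\theta$. Since $O_j(f_0,\theta)=\mathbb R^N$, we can fix a small $\tau\ne0$ with $O_j(f_\tau,\theta)=\mathbb R^N$.

We next realize $f_\tau$ by a $\xi$-RNN whose weights are affine in $\theta$. For $t<T$, use the hidden state $(\beta,\beta+\tau y^{(t)}_1,\beta+\tau y^{(t)}_2,\dots)$. For $t\ge2$, let the rows of $C^{(t)}$ be the constant $\alpha$ and the $M$ functions $i\mapsto\alpha+\tau[i=l]$. Every required value of $\pi_\tau$ is then a fixed linear combination of four terms of (3). Every constant is a multiple of the term $\xi(\alpha,\beta)$. So a suitable core produces the next hidden state, or the output $y^{(T)}$.

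For the first step, choose distinct nonzero values $z_0,z_1$ in the range of $\xi$. They satisfy $\xi(z_i,u)=z_i$. Take as rows of $C^{(1)}$ the constant $z_0$ and the functions $i\mapsto z_0+(z_1-z_0)[i=l]$. These span all functions of $i_1$, so a suitable core produces the first hidden state. The network has ranks at most $R+1$ and $L=M+1$.

Let $\Gamma(\Theta)$ be the grid tensor of a network of this shape, as a function of all its weights $\Theta$. It is a $C^\infty$ map, and $f_\tau$ factors through it. By the chain rule, the open set where $O_j(\Gamma,\Theta)=\mathbb R^N$ is nonempty. Let $U$ be its subset on which $\sum_{i\le j}\dim O_i(\Gamma,\Theta)$ is maximal. These dimensions are lower semicontinuous. So $U$ is open and each of them is locally constant on $U$. After shrinking $U$, we may assume that they are constant.

Since $\dim O_0\le1$, some $i\in\{1,\dots,j\}$ satisfies
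$$\dim O_i-\dim O_{i-1}\ge\frac{N-1}{j}\ge\frac N{2^j}=(B/2)^j .$$
Apply Lemma 4.3 to $\Gamma$ on $U$, with order $i$, with $c=0$, with $\Phi$ one term of (2), and with $k$ sufficiently large. Since $\binom{P+i}{i}\le\binom{P+j}{j}$, inequality (11) gives $\operatorname{rank}_\xi\Gamma(\Theta)\ge E$ for almost every $\Theta\in U$. ∎
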